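# Why is maximum clique easy when the clique-core gap is small? A short, self-contained proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walteros and Buchanan showed that, in a graph with $n$ vertices, $m$ edges, and degeneracy $d$, one can test for a clique of size $d+1-p$ in time $O((n-d)(1.28^p+d^2))$ and space $O(m+\operatorname{poly}(d))$. Their proof is a brief reduction to vertex cover, and the base 1.28 comes from a long case analysis by Chen, Kanj, and Xia. Is that analysis needed? We prove the same theorem without it. The main observation is that, when the independent set being sought is small, many vertices can be swapped into it, so guessing such vertices is cheap. When it is large, four branching rules suffice. The algorithm is deterministic, and the proof cites only two classical polynomial-time subroutines. Its hidden constants are very large, so it is not meant for implementation.

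**Keywords:** maximum clique; clique-core gap; degeneracy; vertex cover; fixed-parameter tractable; surplus.

## 1 Introduction

The clique number $\omega$ of a graph with degeneracy $d$ is at most $d+1$. Walteros & Buchanan (2020) found that the *clique-core gap* $g:=(d+1)-\omega$ is tiny in many real networks. Their main theorem shows that such instances are easy: a clique of size $d+1-p$ can be detected in time $O((n-d)(1.28^p+d^2))$ and space $O(m+\operatorname{poly}(d))$.

Where is the difficulty in this theorem? Its proof solves about $n-d$ small vertex cover problems, each with parameter at most $p$. The reduction is easy, and the hard work lies in the $O(1.2738^k+kn)$ vertex cover algorithm of Chen et al. (2010). No better reduction can avoid such work, because the theorem itself implies a $1.28^k n^{O(1)}$ algorithm for vertex cover (Remark 1). A simpler proof must therefore reach the base 1.28 by a simpler route. Table 1 compares the proofs known to us.

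Table 1: Proofs of the clique-core gap bound.

| Proof | Base | Exponential-time algorithm used |
|---|---|---|
| Walteros & Buchanan (2020) | 1.28 | cited |
| Figiel et al. (2022), Section 3.1 | 1.28 | cited |
| Figiel et al. (2022), Section 3.1 | 2 | proved in full |
| This paper | 1.28 | proved in full |

Why is 1.28 hard to reach? Branching on a vertex of degree seven is fast enough, but degree six gives 1.2852. Earlier algorithms therefore examine many configurations around vertices of degrees three to six. We replace most of this work by one count of edges (Lemma 3). Short cycles enter our proof only for 3-regular graphs.

**Our Contributions.** Section 2 reviews earlier work and proves the standard facts about surplus that we need. Section 3 gives a deterministic, polynomial-space vertex cover algorithm with base 1.2799. This does not improve the best known base, and its merit is the short analysis. Section 4 deduces the theorem of Walteros and Buchanan with their time and space bounds, together with their $O(dm)$ bound for constant $p$. Section 5 concludes.

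## 2 Background

Graphs are simple and are given by adjacency lists. For a vertex set $J$, let $N(J)$ be the set of vertices outside $J$ with a neighbor in $J$, and let $N[J]:=J\cup N(J)$. The *degeneracy* of a graph is the largest minimum degree of a subgraph. We use two results without proof.

- **Matula & Beck (1983).** In linear time and space, one can compute the degeneracy $d$ and a vertex ordering in which every vertex has at most $d$ later neighbors.
- **Nemhauser & Trotter (1975).** The linear program (LP) that minimizes $\sum_v x_v$ subject to $0\le x\le 1$ and $x_u+x_v\ge1$ for every edge $uv$ has an optimal solution with entries in $\{0,\frac12,1\}$. One can be found in polynomial time.

### 2.1 Previous Algorithms for Vertex Cover

Chen et al. (2001) obtained the base 1.2852 in polynomial space. Chen et al. (2010) reached 1.2738 using folding, structions, side constraints called tuples, and a long list of cases. Harris & Narayanaswamy (2024) reached 1.25284, and 1.2575 with a simpler variant. Their approach combines a branching theorem that has many cases with further exponential-time algorithms, including those of Lokshtanov et al. (2014) and Xiao & Nagamochi (2017). Clinch et al. (2025) generate randomized branching rules by computer.

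We borrow several ideas. Lemmas 1 and 2 go back to Nemhauser & Trotter (1975) and Chen et al. (2010). Steps 2–5 of our procedure **hall** are rules used by Lokshtanov et al. (2014). Tracking both the cover size and its excess over the LP bound, and switching algorithms according to their ratio, follows Harris & Narayanaswamy (2024). Guessing part of a solution from a covering family is the method of Fomin et al. (2019); see also Gaspers & Lee (2017). The edge count in Lemma 3 is familiar from the analysis of local search, as in Hurkens & Schrijver (1989). The step that we believe to be new is to use this count to make the guessing cheap, up to the point where LP-based branching can take over.

### 2.2 Surplus and Reductions

For a vertex cover instance $(H,k)$, write
$$h:=|V(H)|\qquad\text{and}\qquad s:=h-k.$$
A *solution* is an independent set of at least $s$ vertices. One exists exactly when $H$ has a vertex cover of size at most $k$.

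**Definition 1 (surplus)** *The surplus of an independent set $J$ is $\sigma(J):=|N(J)|-|J|$. A graph is Hall if no independent set has negative surplus. A closure of an independent set $S$ is an independent superset of $S$ of minimum surplus. An independent set $J$ is foldable if $\sigma(J)=1$, no nonempty subset has smaller surplus, and $N(J)$ is independent.*

For example, a degree-two vertex with nonadjacent neighbors is foldable. We use three operations.

| Operation | Change to $H$ | Drop in $k$ | Drop in $s$ |
|---|---|---|---|
| *take* an independent set $J$ | delete $N[J]$ | $\lvert N(J)\rvert$ | $\lvert J\rvert$ |
| *discard* a set $X$ | delete $X$ | $\lvert X\rvert$ | $0$ |
| *fold* a foldable set $J$ | contract $N[J]$ to one vertex | $\lvert J\rvert$ | $\lvert J\rvert$ |

Taking $J$ gives a "yes" instance exactly when some solution contains $J$. Discarding $X$ does so exactly when some solution avoids $X$.

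If $S$ is independent in $H$ and $Y$ is independent in $H-N[S]$, then
$$\sigma_H(S\cup Y)=\sigma_H(S)+\sigma_{H-N[S]}(Y).$$
Hence *taking a closure leaves a Hall graph*. Also, to compute a closure of $S$ it suffices to find a possibly empty $Y$ of minimum surplus in $H-N[S]$. The zeros of a half-integral LP optimum form such a set. Indeed, in a graph on $h'$ vertices, the cheapest half-integral feasible point with zero set $Y$ has value $(h'+\sigma(Y))/2$.

**Lemma 1 (exchange)** *Let $I$ be a maximum independent set, and let $J$ be an independent set with $\sigma(J)\le\sigma(J\cap I)$. Then some maximum independent set contains $J$.*

*Proof.* Since $I$ avoids $N(J\cap I)$, we have $|I\cap N(J)|\le |N(J)|-|N(J\cap I)|\le|J\setminus I|$. So the independent set $(I\setminus N(J))\cup J$ is at least as large as $I$. □

**Lemma 2 (reduction)**

*(a) Folding gives an equivalent instance, and it keeps a Hall graph Hall.*

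*(b) Suppose that some nonempty independent set has surplus at most one. In polynomial time, one can **reduce** $(H,k)$ to an equivalent instance with fewer vertices and no larger $k$. If $H$ is Hall, then so is the new graph, $s$ decreases, and $k-s$ does not increase.*

*Proof.* Suppose that $\sigma(J)=1$ and no nonempty subset of $J$ has smaller surplus. We claim that
$$\text{some maximum independent set contains } J \text{ or } N(J). \tag{1}$$
Let $I$ be maximum. If $I$ meets $J$, apply Lemma 1. Otherwise, either $N(J)\subseteq I$, or $|I\cap N(J)|\le|J|$ and $(I\setminus N(J))\cup J$ is maximum.

(a) Let $z$ be the new vertex, and let $Y$ be independent in the folded graph. Map $Y$ to $Y\cup J$ if $z\notin Y$, and to $(Y\setminus\{z\})\cup N(J)$ otherwise. This adds $|J|$ to the size, and its images are exactly the independent sets of $H$ containing $J$ or $N(J)$. Equivalence follows from (1). Further, the surplus of $Y$ equals the surplus in $H$ of $Y$, $Y\cup J$, or $(Y\setminus\{z\})\cup N(J)$, according as $z\notin N[Y]$, $z\in N(Y)$, or $z\in Y$.

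(b) Find a nonempty independent set $J$ of minimum surplus by computing a closure of each vertex. If $J$ is foldable, fold it. Otherwise take it, which is safe by Lemma 1 if $\sigma(J)\le0$ and by (1) if $\sigma(J)=1$. Since $J$ is its own closure, taking it leaves a Hall graph. It lowers $k-s$ by $\sigma(J)$, which is nonnegative when $H$ is Hall. □

## 3 A Simple Algorithm for Vertex Cover

The algorithm consists of two procedures, and each call executes the first step that applies. To *branch* is to call the same procedure on each listed instance and return "yes" exactly when one of the calls does. The constant $h_0$ and the family $\mathcal X$ come from Lemma 4.

**vc**$(H,k)$

1. if $k<0$, return "no"; if $s\le0$, return "yes"; if $h\le h_0$, use brute force;
2. if Lemma 2(b) applies, reduce and recurse;
3. if $s\ge0.3854k$, return **hall**$(H,k)$;
4. if a vertex $v$ has degree at least 7, branch: discard $v$, or take $v$;
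5. branch: take $X$, for each $X\in\mathcal X$.

The second procedure is called only on Hall graphs.

**hall**$(H,k)$

1. if $s\le0$, return "yes"; if $s>k$, return "no";
2. if Lemma 2(b) applies, reduce and recurse;
3. if an independent set $J$ has $|J|\ge2$ and $\sigma(J)=2$, branch: discard two vertices of $J$, or take $J$;
4. if a vertex $v$ has degree at least 4, branch: discard $v$, or take a closure of $\{v\}$;
5. if a vertex $v$ has neighbors $x,y,z$ with $x$ adjacent to $y$, branch: take $v$, or take $z$;
6. pick a vertex $v$, write $N(v)=\{x,y,z\}$ and $N(x)=\{v,x_1,x_2\}$, and branch:
   - (a) discard $v$, then fold $x$, $y$, and $z$ in turn; or
   - (b) take $v$, then fold $x_1$ and $x_2$ in turn, then reduce once.

### 3.1 Illustration of the Algorithm

To see the idea behind step 5 of **vc**, let $H$ be 5-regular with a solution $I$ of size $s<0.278h$. Any vertex with at most one neighbor in $I$ can be swapped into $I$. Each of the other vertices receives at least two of the $5s$ edges leaving $I$, so there are fewer than $0.7h$ of them. Thus a random vertex lies in a solution with probability above $0.3>1.28^{-5}$, and taking it lowers $k$ by five. Lemmas 3 and 4 extend this to mixed degrees and remove the randomness.

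### 3.2 Analysis of the Algorithm

Set
$$a:=1.4532,\qquad b:=1.0451,\qquad c:=1.2799.$$
The *weight* of a call to **vc** is $c^k$, and the weight of a call to **hall** is $a^{k-s}b^s$. We will show that the children of a call never weigh more in total than the call itself.

**Lemma 3 (many vertices can be swapped in)** *Let $H$ have minimum degree at least three, let $I$ be an independent set, and let $U\supseteq I$ be the set of vertices with at most one neighbor in $I$. Then every independent $X\subseteq U$ lies in an independent set of size at least $|I|$, and*
$$\sum_{v\in U}(\deg v-1)\ge 2h-3|I|.$$

*Proof.* The set $(I\setminus N(X))\cup X$ is independent, and $|I\cap N(X)|\le|X\setminus I|$. For the inequality, count the edges leaving $I$:
$$2(h-|U|)\le\sum_{v\in I}\deg v\le 3|I|+\sum_{v\in U}(\deg v-3).\qquad\square$$

**Lemma 4 (guessing)** *There is a constant $h_0$ with the following property. Suppose that $h>h_0$, all degrees lie in $\{3,4,5,6\}$, and $0<s<0.3854k$. Then one can compute, in polynomial time, a family $\mathcal X$ of nonempty independent sets such that*

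1. $\sum_{X\in\mathcal X}c^{-|N(X)|}\le1$*;*
2. *if there is a solution, then some solution contains a member of $\mathcal X$.*

*Proof.* Let $\rho_r:=1.165/(r-1)$. For $r=3,4,5,6$, the products $\rho_rc^r$ exceed $1.22$, $1.04$, $1.0003$, and $1.02$, respectively. So we can fix a positive integer $K$ with
$$(\rho_r-1/K)\,c^r\ge e^{2/K}\qquad(r=3,4,5,6). \tag{2}$$
Let $t:=\lceil K\ln h\rceil$ and $B:=Kt$.

A *block* is a set of $B$ vertices of equal degree at pairwise distance at least three. At most 37 vertices lie within distance two of a given vertex, so a block can be chosen greedily from any $4\cdot37B$ vertices. Choose disjoint blocks until fewer than $148B$ vertices are left over.

Consider a block of degree $r$, and call a subset of it *dense* if it has at least $\rho_rB$ vertices. A uniformly random $t$-subset of the block lies in a given dense set with probability at least $q:=(\rho_r-1/K)^t$. Hence, for any collection of dense sets, some $t$-subset lies in at least a $q$ fraction of them. Starting with all dense sets, repeatedly add such a $t$-subset to $\mathcal X$ and remove the dense sets that contain it. Since $2^B(1-q)^{B/q}<1$, none remain after $\lceil B/q\rceil\le2B/q$ rounds. Do this for every block. By exhaustive search, it takes time $2^{O(B)}=h^{O(1)}$ per block.

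Each set $X$ chosen from a block of degree $r$ has $|N(X)|=rt$. By (2), the block contributes at most $(2B/q)c^{-rt}\le 2Be^{-2t/K}\le2B/h^2$ to the sum in claim 1. There are at most $h/B$ blocks, so the sum is at most $2/h\le 1$.

For claim 2, let $I$ be a solution of size exactly $s$. From $s<0.3854k$ we get $s<0.2782h$, so Lemma 3 gives $\sum_{v\in U}(\deg v-1)>1.1654h$. The leftover vertices contribute at most $740B$, which is less than $0.0004h$ if $h_0$ is large enough. So some block contributes at least $1.165B$, which means that $U$ meets it in a dense set. Thus $U$ contains some $X\in\mathcal X$, and $X$ lies in a solution by Lemma 3. □

**Lemma 5 (branching)** *Let $H$ be Hall. Then step 1 of **hall** answers correctly. Every other step creates, in polynomial time, instances on smaller Hall graphs whose total weight is at most $a^{k-s}b^s$. At least one of them is a "yes" instance exactly when $(H,k)$ is.*

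*Proof.* An independent set in a Hall graph has at most $h/2=(k+s)/2$ vertices, which justifies step 1. Step 2 is Lemma 2(b).

Taking $J$ multiplies the weight by $a^{-\sigma(J)}b^{-|J|}$. Discarding a vertex multiplies it by $a^{-1}$, and folding or reducing multiplies it by at most $b^{-1}$. None of these operations turns a "no" instance into a "yes" instance.

After step 2, every nonempty independent set has surplus at least two. So all degrees are at least three, discarding up to two vertices leaves a Hall graph, and every set of surplus two is its own closure. All sets taken below are closures, so all the new graphs are Hall.

*Step 3.* If such a set $J$ exists, we find one by computing a closure of each nonadjacent pair. By Lemma 1, some maximum independent set avoids $J$ or contains it. The weight factors sum to at most $2a^{-2}<1$.

From now on, every independent set of two or more vertices has surplus at least three.

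*Step 4.* If a maximum independent set contains $v$, then by Lemma 1 one contains the closure. The closure has surplus at least three, whether or not it equals $\{v\}$. The factors sum to at most
$$a^{-1}+a^{-3}b^{-1}<0.68814+0.31180<1.$$

*Step 5.* Now $H$ is 3-regular. A solution that avoids $z$ contains at most one neighbor of $v$, so $v$ can be swapped into it. The factors sum to $2a^{-2}b^{-1}<1$.

*Step 6.* Now $H$ has no triangle. It has no 4-cycle either, since two opposite vertices would have surplus at most two. So in $H-v$ the vertices $x,y,z$ are foldable and have disjoint closed neighborhoods, and they can be folded in turn. The same holds for $x_1,x_2$ in $H-N[v]$.

For the last reduction in (b), we need a vertex of degree at most two. The four vertices of $N(\{y,z\})\setminus\{v\}$ have degree two in $H-N[v]$, and folding does not raise the degree of an uncontracted vertex. If one of the four survives both folds, it will do. Otherwise they are exactly the neighbors of $x_1$ and $x_2$ in $H-N[v]$. Folding $x_1$ then creates a vertex of degree at most two, which survives the second fold.

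Every solution avoids or contains $v$, and the factors sum to at most
$$a^{-1}b^{-3}+a^{-2}b^{-4}<0.60284+0.39694<1.\qquad\square$$

**Theorem 1** *For $k\ge0$, algorithm **vc** decides whether an $h$-vertex graph has a vertex cover of size at most $k$ in time $1.2799^k\operatorname{poly}(h)$ and space $\operatorname{poly}(h)$.*

*Proof.* We check that no step of **vc** increases the total weight. For step 2, this is Lemma 2(b). In step 3, the graph is Hall because step 2 did not apply, and
$$a^{k-s}b^s\le\left(a^{0.6146}\,b^{0.3854}\right)^k\le1.27983^k\le c^k.$$
In step 4, we have $c^{-1}+c^{-7}<0.96$. In step 5, the hypotheses of Lemma 4 hold because no earlier step applied, and its first claim is the required bound.

Together with Lemma 5, this shows that each level of the recursion tree has total weight at most $c^k$. A call with children has weight at least one, since it has $k\ge0$ in **vc** and $0<s\le k$ in **hall**. So each level has at most $c^k$ such calls. Each call does polynomial work and has polynomially many children. The depth is at most $h+1$, because every step except the switch to **hall** makes the graph smaller. This gives the time bound, and depth-first execution gives the space bound.

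Correctness follows from Lemmas 2, 4, and 5, since step 4 of **vc** is exhaustive. □

## 4 The Algorithm for Maximum Clique

The reduction below is that of Walteros & Buchanan (2020). We use closed neighborhoods, as do Figiel et al. (2022), which lets us treat all subproblems alike. The subgraphs are built by marking vertices, in the manner of Chiba & Nishizeki (1985).

If $m=0$ or $p\ge d$, the answer is "yes," so suppose otherwise. We may also assume that $G$ has no isolated vertices, so that $n\le2m$. (They can be dropped in time $O(n+m)$ and space $O(m)$ by sorting and renumbering the endpoints of the edges. Use a two-pass radix sort if $n\le m^2$, and any quadratic sort otherwise.)

**main**$(G,p)$

1. compute $d$ and an ordering $(v_1,\dots,v_n)$ in which the list $R(v)$ of later neighbors of each vertex $v$ has length at most $d$;
2. let $S_i:=\{v_i\}\cup R(v_i)$ for $i<n-d$, and let $S_{n-d}:=\{v_{n-d},\dots,v_n\}$;
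3. for each $i\le n-d$ with $k_i:=|S_i|-(d+1-p)\ge0$ do
   - (a) build the complement $H_i$ of $G[S_i]$;
   - (b) in the instance $(H_i,k_i)$, discard all vertices of degree greater than $k_i$, and then take all isolated vertices;
   - (c) if at most $k_i^2$ edges remain and **vc** accepts the resulting instance, return "yes";
4. return "no."

Steps 3(b) and 3(c) apply the kernel of Buss & Goldsmith (1993).

**Theorem 2 (Walteros & Buchanan (2020), Theorem 1)** *Given a graph $G$ with $n$ vertices, $m$ edges, and degeneracy $d$, and an integer $p\ge0$, one can decide whether $\omega(G)\ge d+1-p$ in time $O((n-d)(1.28^p+d^2))$ and space $O(m+\operatorname{poly}(d))$.*

*Proof.* We begin with time and space. Since $|S_i|\le d+1$, we have $k_i\le p$. To build the adjacency matrix of $H_i$, mark each vertex of $S_i$ with its position in $S_i$, scan $R(u)$ for every $u\in S_i$, and erase the marks. This and step 3(b) take time $O(d|S_i|)$. The graph passed to **vc** has at most $2p^2$ vertices, so by Theorem 1 the call takes time $1.2799^p\operatorname{poly}(p)=O(1.28^p)$.

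A clique whose first vertex is $v_i$ lies in $S_{\min\{i,n-d\}}$. In particular, every vertex and edge lies in some $S_i$, so steps 1 and 2 take time $O(n+m)=O(\sum_i|S_i|^2)$. The total time is therefore
$$O\Big((n-d)\,1.28^p+d\sum_i|S_i|\Big). \tag{3}$$
The claimed bound follows from $\sum_i|S_i|\le(n-d)(d+1)$. The lists and marks use space $O(m)$. The subproblems are solved one at a time in space $\operatorname{poly}(d)$.

We turn to correctness. Every clique lies in some $S_i$, so $\omega(G)\ge d+1-p$ exactly when some $H_i$ has a vertex cover of size at most $k_i$. Such a cover contains every vertex of degree greater than $k_i$, and its other vertices cover at most $k_i^2$ edges. Hence step 3 decides whether it exists. □

We also have $\sum_i|S_i|\le n+m\le3m$ and $d^2\le2m$. So for constant $p$, the bound (3) is $O(dm)=O(m^{1.5})$, which is Theorem 2 of Walteros & Buchanan (2020). Trying $p=0,1,2,\dots$ recovers their corollary.

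**Corollary 1** *The clique number can be computed in time $1.28^g\operatorname{poly}(n)$. The time is polynomial when $g=O(\log n)$, and it is $O(dm)$ when $g$ is constant.*

**Remark 1 (A vertex cover bound is unavoidable)** *Theorem 2 implies that vertex cover can be solved in time $1.28^k\operatorname{poly}(h)$ and polynomial space.*

Given $(H,k)$, let $G$ be the complement of $H$ and set $p:=d+1-(h-k)$. Then $p\le k$ because $d+1\le h$. If $p<0$, the answer is "no." Otherwise, Theorem 2 tests $G$ for a clique of size $h-k$.

## 5 Conclusion

The clique-core gap theorem, including its base 1.28, follows from a count of edges, a greedy covering argument, and a few rules about surplus. The price of this simplicity is paid in the constants. The integer $K$ in Lemma 4 exceeds $10^4$, so the polynomial in Theorem 1 has enormous degree. In Theorem 2, this affects only the hidden constants and the $\operatorname{poly}(d)$ space term. For computation, the implementation of Walteros and Buchanan remains the appropriate tool.

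### 5.1 Open Problems

The large constants come from making the guesses deterministic.

**Open Problem 1** *Can the family in Lemma 4 be replaced by one that is constructed in polynomial time of small degree?*

The only local analysis left in the proof concerns 3-regular graphs.

**Open Problem 2** *Can a stronger version of Lemma 3 make steps 5 and 6 of **hall** unnecessary?*
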